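\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof, with two corrections, of Pozza's bound for best
$\star$-polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For Hermitian linear ODEs whose eigenpairs satisfy a $\star$-commutation
condition, Pozza bounded the best $\star$-polynomial error by the best uniform
error for the exponential on a scaled spectral interval. We show that his
condition makes the coefficient matrix commute with its integral, so that the
bound follows in a few lines from the ordinary spectral theorem. The original
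statement needs two corrections: the interval must be extended to contain $0$,
and the length of the time interval must be replaced by its square root. We
prove the corrected bound under the original hypotheses. It implies the
original one when the spectral interval contains $0$ and the time interval has
length at least $1$. Counterexamples show that neither restriction can be
dropped.
\end{abstract}

\noindent\textbf{Key words.} $\star$-product, best approximation,
Lappo-Danilevskii systems

\smallskip
\noindent\textbf{AMS subject classifications.} 34A30, 41A10, 65L05

\section{Introduction}
The $\star$-product writes the solution of a linear system of ODEs with
variable coefficients in terms of a resolvent \cite{GLTJ}. Approximating this
resolvent by $\star$-polynomials leads to analogues of Krylov subspace methods
\cite{GP}, and one would like to know how accurate a $\star$-polynomial of a
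given degree can be.

Let $\I=[a,b]$ have length $\ell=b-a>0$, let
$\tilde A(t)\in\mathbb{C}^{N\times N}$ be Hermitian and analytic on $\I$, and
let $\tilde v\in\mathbb{C}^N$. We study the problem
\begin{equation}\label{eq:ode}
  \tilde u'(t)=\tilde A(t)\tilde u(t),\qquad \tilde u(a)=\tilde v,\qquad t\in\I .
\end{equation}
Under a commutation condition on the eigenpairs of $\tilde A$, Pozza
\cite[Theorem~2.1]{Po} compared the best $\star$-polynomial approximation of
$\tilde u$ with the best polynomial approximation of the exponential. His
argument, the only one known to us, solves a $\star$-eigenvalue problem, derives
a $\star$-spectral factorization, develops a $\star$-inner product with its
vector and matrix norms, and ends with Bernstein's theorem.

The proof below needs none of these tools. It rests on one observation: the
commutation condition implies that $\tilde A(t)$ and its integral have the same
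eigenvectors. Systems whose matrix commutes with its integral are classical and
are named after Lappo-Danilevskii; see \cite{Ma}. Their solution is an ordinary
matrix exponential, and the $\star$-polynomials become ordinary matrix
polynomials. We take from \cite{Po} the correspondence between the coefficients
of the two kinds of polynomials, used there for scalar equations. For constant
matrices, Pozza and Zahid \cite[Lemma~3.2]{PZ} have also estimated
$\star$-polynomial errors by ordinary diagonalization.

One inequality of \cite[Theorem~2.1]{Po} is false in the generality in which it
is printed. We therefore prove it in a corrected form, with no added
hypothesis. Remark~\ref{rem:compare} gives the exact comparison.

Section~\ref{sec:basics} fixes the notation and states the theorem.
Section~\ref{sec:mtx} works out the commutation condition.
Section~\ref{sec:app} completes the proof and then gives the counterexamples,
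and Section~\ref{sec:conc} closes the paper.

\section{Basics and main result}\label{sec:basics}
Let $\Theta=\Theta(t-s)$ be equal to $1$ for $t\ge s$ and to $0$ for $t<s$, and
let $\delta=\delta(t-s)$ be the Dirac delta. We only need kernels of the form
$\tilde f(t,s)\Theta+\tilde g(t)\delta$, with analytic scalar, vector or matrix
coefficients. They are multiplied by the rule
\[
  (f_1\star f_2)(t,s)=\int_{\I}f_1(t,\tau)f_2(\tau,s)\dd\tau .
\]
Put $A(t,s)=\tilde A(t)\Theta$, $A^{\star0}=I\delta$ and
$A^{\star(k+1)}=A\star A^{\star k}$. A $\star$-polynomial of degree at most $n$
in $A$ is a sum $p^\star(A)=\sum_{k=0}^n\alpha_kA^{\star k}$ with
$\alpha_k\in\mathbb{C}$. The error of the $L_2$-best one is
\[
  \varepsilon_n:=\min_{\alpha_0,\dots,\alpha_n}
  \left(\int_a^b\bigl\|\tilde u(t)-(\Theta\star p^\star(A))(t,a)\,\tilde v
  \bigr\|_2^2\dd t\right)^{1/2}.
\]
For a compact interval $K$, with $\mathcal{P}_n$ the ordinary polynomials of
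degree at most $n$, let
\[
  E_n(K):=\min_{p\in\mathcal{P}_n}\max_{x\in K}|e^x-p(x)| .
\]

As in \cite{Po}, the eigenpairs of $\tilde A$ are those of an analytic
decomposition
\[
  \tilde A(t)=\tilde Q(t)\tilde\Lambda(t)\tilde Q(t)^H ,
\]
with $\tilde Q=[\tilde q_1,\dots,\tilde q_N]$ unitary and
$\tilde\Lambda=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_N)$ real.
Every analytic Hermitian matrix function on $\I$ has such a decomposition
\cite[Chapter~II, \S6]{Ka}. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the
extreme values of $\tilde\lambda_j(t)$ over all $j$ and all $t\in\I$, and set
\[
  \J:=[\ell\lambda_{\min},\ell\lambda_{\max}],\qquad
  \J_0:=\operatorname{conv}(\J\cup\{0\}),\qquad
  r:=\max_{x\in\J}|x| .
\]

\begin{theorem}[Main result]\label{thm:main}
In problem \eqref{eq:ode}, let $\|\tilde v\|_2=1$, and suppose that for
$j=1,\dots,N$
\begin{equation}\label{eq:hyp}
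  \bigl(\tilde q_j'(t)\Theta+\tilde q_j(t)\delta\bigr)\star\tilde\lambda_j(t)\Theta
  =\tilde\lambda_j(t)\Theta\star\bigl(\tilde q_j'(t)\Theta+\tilde q_j(t)\delta\bigr).
\end{equation}
Fix any $0<\rho<1$ and put $M=\max\{\ell,\sqrt\ell\}\,e^{r/\rho}$. Then, for all
$n\ge0$,
\begin{equation}\label{eq:main}
  \varepsilon_n\le\sqrt\ell\,E_n(\J_0)\le M\rho^{n+1}
  \qquad\text{and}\qquad \ell\,E_n(\J)\le M\rho^{n+1}.
\end{equation}
In particular, if $0\in\J$ and $\ell\ge1$, then
\begin{equation}\label{eq:printed}
  \varepsilon_n\le\ell\,E_n(\J)\le M\rho^{n+1}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~2.1 of \cite{Po} has the same hypotheses and asserts
\eqref{eq:printed}, for some $M$ and $\rho$, whatever $\J$ and $\ell$ are.
(There too $M$ involves $\ell$; see \cite[Remark~2.2]{Po}.) The second
inequality of \eqref{eq:printed} and the conclusion
$\varepsilon_n\le M\rho^{n+1}$ do hold in that generality, by \eqref{eq:main}.
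The first inequality does not. For $N=1$ and $\tilde A\equiv1$, the interval $\J$
is a point, so $E_n(\J)=0$, while $\varepsilon_n>0$ because $e^{t-a}$ is not a
polynomial. Proposition~\ref{prop:counter} gives counterexamples for every $\J$
that misses $0$ and for every $\ell<1$. In all the remaining cases,
\eqref{eq:main} is at least as strong as \eqref{eq:printed}.
\end{remark}

Throughout the paper we write
\[
  \tilde B(t):=\int_a^t\tilde A(\tau)\dd\tau,\qquad
  \tilde L(t):=\int_a^t\tilde\Lambda(\tau)\dd\tau .
\]
We begin with a classical property of the Peano--Baker series
\cite[Lemma~2 and Remarks~1--2]{BS}, written in $\star$-notation.

\begin{lemma}\label{lem:powers}
If $\tilde A(t)$ commutes with $\tilde B(t)$ for every $t\in\I$, then
\[
  (\Theta\star A^{\star k})(t,a)=\frac{\tilde B(t)^k}{k!}\quad(k\ge0),
  \qquad \tilde u(t)=e^{\tilde B(t)}\tilde v .
\]
\end{lemma}

\begin{proof}
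Let $U_k(t)=(\Theta\star A^{\star k})(t,a)$. By the definition of the product,
$A^{\star(k+1)}(t,a)=\tilde A(t)U_k(t)$. Thus $U_0=I$ and
$U_{k+1}(t)=\int_a^t\tilde A(\tau)U_k(\tau)\dd\tau$. The matrices
$\tilde B^k/k!$ obey the same recursion, since $\tilde B(a)=0$ and commutativity
gives $(\tilde B^{k+1})'=(k+1)\tilde A\tilde B^k$. Termwise differentiation also
gives $(e^{\tilde B})'=\tilde Ae^{\tilde B}$, so $e^{\tilde B}\tilde v$ is the
solution of \eqref{eq:ode}.
\end{proof}

\section{Spectral decomposition of the integral}\label{sec:mtx}
The next lemma is the only step of the proof that uses \eqref{eq:hyp}.

\begin{lemma}\label{lem:key}
If \eqref{eq:hyp} holds for all $j$, then $\tilde B=\tilde Q\tilde L\tilde Q^H$
on $\I$. In particular, $\tilde A(t)$ commutes with $\tilde B(t)$.
\end{lemma}

\begin{proof}
For $s\le t$, the left and right sides of \eqref{eq:hyp} are, respectively,
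\begin{gather*}
  \tilde q_j'(t)\int_s^t\tilde\lambda_j(\tau)\dd\tau+\tilde q_j(t)\tilde\lambda_j(t),\\
  \tilde\lambda_j(t)\left(\int_s^t\tilde q_j'(\tau)\dd\tau+\tilde q_j(s)\right)
  =\tilde\lambda_j(t)\tilde q_j(t).
\end{gather*}
So \eqref{eq:hyp} is equivalent to
\begin{equation}\label{eq:plain}
  \tilde q_j'(t)\int_s^t\tilde\lambda_j(\tau)\dd\tau=0,\qquad a\le s\le t\le b .
\end{equation}
Taking $s=a$ gives $\tilde Q'\tilde L=0$. Since $\tilde L$ is real and diagonal,
\[
  (\tilde Q\tilde L\tilde Q^H)'
  =(\tilde Q'\tilde L)\tilde Q^H+\tilde Q\tilde\Lambda\tilde Q^H
   +\tilde Q(\tilde Q'\tilde L)^H=\tilde A .
\]
Integrating from $a$, where $\tilde L$ vanishes, proves the claim.
\end{proof}

\section{Approximation of the solution}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $p(x)=\sum_{k=0}^n\alpha_kx^k/k!$ attain $E_n(\J_0)$, and take
$p^\star(A)=\sum_{k=0}^n\alpha_kA^{\star k}$. By Lemmas~\ref{lem:powers}
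and~\ref{lem:key},
\[
  \tilde u(t)-(\Theta\star p^\star(A))(t,a)\,\tilde v
  =\bigl(e^{\tilde B(t)}-p(\tilde B(t))\bigr)\tilde v .
\]
The matrix $\tilde B(t)$ is Hermitian, and by Lemma~\ref{lem:key} its eigenvalues
are
\[
  \int_a^t\tilde\lambda_j(\tau)\dd\tau
  \in[(t-a)\lambda_{\min},(t-a)\lambda_{\max}]\subset\J_0 .
\]
Hence the error vector has norm at most $E_n(\J_0)$ for every $t\in\I$. Squaring
and integrating gives $\varepsilon_n\le\sqrt\ell\,E_n(\J_0)$.

Next, $\J\subset\J_0\subset[-r,r]$, so the Taylor polynomial of $e^x$ gives
\[
  E_n(\J)\le E_n(\J_0)\le\sum_{k>n}\frac{r^k}{k!}
  \le\rho^{n+1}\sum_{k>n}\frac{(r/\rho)^k}{k!}\le e^{r/\rho}\rho^{n+1}.
\]
This proves \eqref{eq:main}. If $0\in\J$ and $\ell\ge1$, then $\J_0=\J$ and
$\sqrt\ell\le\ell$, which gives \eqref{eq:printed}.\qed

\subsection{Necessity of the corrections}
This subsection is not part of the proof. It shows that the differences between
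\eqref{eq:main} and \eqref{eq:printed} are forced already by constant diagonal
matrices. These satisfy \eqref{eq:hyp} with $\tilde Q=I$, by \eqref{eq:plain}.

\begin{proposition}\label{prop:counter}
Fix $\ell>0$. Among the problems on $\I=[0,\ell]$ that satisfy \eqref{eq:hyp} and
$\|\tilde v\|_2=1$, there are:
\begin{enumerate}
\item for each compact interval $K$ with $0\notin K$, one with $\J=K$ and
$\varepsilon_n>\ell\,E_n(\J)$ for all large $n$;
\item for each $0<c<1$, one with $0\in\J$ and
$\varepsilon_0>c\sqrt\ell\,E_0(\J)$.
\end{enumerate}
Thus the factor $\sqrt\ell$ in \eqref{eq:main} cannot be lowered uniformly in $n$
and $\J$. Taking $c=\sqrt\ell$ gives a counterexample to \eqref{eq:printed} for
each $\ell<1$.
\end{proposition}

\begin{proof}
Write $x=t/\ell\in[0,1]$.

1. Let $\beta,\gamma$ be the endpoints of $K$, with $r=|\beta|\ge|\gamma|$. Since
$0\notin K$, the length $d$ of $K$ is less than $r$. Take
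$\tilde A=\operatorname{diag}(\beta,\gamma)/\ell$ and $\tilde v=(1,0)^T$. By
Lemma~\ref{lem:powers}, $\varepsilon_n/\sqrt\ell$ is the distance from
$e^{\beta x}$ to $\mathcal{P}_n$ in $L_2(0,1)$. With $m=n+1$, the Legendre
polynomial
\[
  \phi(x)=\frac{\sqrt{2m+1}}{m!}\,
  \frac{\mathrm{d}^m}{\mathrm{d}x^m}\bigl[x^m(1-x)^m\bigr]
\]
has unit norm and is orthogonal to $\mathcal{P}_n$. Integrate by parts $m$ times
and use $\int_0^1x^m(1-x)^m\dd x=(m!)^2/(2m+1)!\ge4^{-m}/(2m+1)$ to obtain
\[
  \frac{\varepsilon_n}{\sqrt\ell}\ge\left|\int_0^1e^{\beta x}\phi(x)\dd x\right|
  \ge\frac{e^{-r}(r/4)^m}{m!\sqrt{2m+1}} .
\]
On the other hand, interpolation at the $m$ Chebyshev nodes of $K$ gives
$E_n(K)\le2e^r(d/4)^m/m!$, a bound that is trivial if $d=0$. The claim follows
from $d<r$.

2. Take $\tilde A=\operatorname{diag}(0,-r)/\ell$ with $r>2$, and
$\tilde v=(1,1)^T/\sqrt2$. Then $\J=[-r,0]$ and $E_0(\J)\le1/2$. For every
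$\alpha_0\in\mathbb{C}$,
\[
  \|\tilde u(t)-\alpha_0\tilde v\|_2^2
  =\frac{|1-\alpha_0|^2+|e^{-rx}-\alpha_0|^2}{2}
  \ge\frac{(1-e^{-rx})^2}{4}\ge\frac{1-2e^{-rx}}{4}.
\]
So $\varepsilon_0^2\ge(1-2/r)\,\ell/4$, and it suffices to choose $r$ with
$1-2/r>c^2$.
\end{proof}

Both discrepancies arise in \cite[Section~4.1]{Po}. There, the range of each
primitive $\int_s^t\tilde\lambda_j(\tau)\dd\tau$ is said to lie in $\J$, although
it always contains $0$. Also, an induced matrix $\star$-norm is evaluated as a
vector $\star$-norm, which introduces a second factor $\sqrt\ell$.

\section{Conclusion}\label{sec:conc}
Under condition \eqref{eq:hyp}, approximating $\tilde u$ by $\star$-polynomials is
the same as approximating $e^{\tilde B(t)}\tilde v$ by ordinary polynomials in the
Hermitian matrix $\tilde B(t)$. This explains why the exponential appears in the
bound. The computation also shows how restrictive the condition is: by
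\eqref{eq:plain} and analyticity, it holds exactly when, for each $j$, either
$\tilde q_j$ is constant or $\tilde\lambda_j\equiv0$. We do not know whether
$\varepsilon_n\le\sqrt\ell\,E_n(\J_0)$ remains true without it.

\end{document}
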